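# Learning via Queries in Two Decidable Extensions of $[+,<]$

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We construct recursive sets $P$ and $Q$ such that Presburger arithmetic remains decidable when either one is added, and yet every recursive function is inferred by at least one of two machines, one making queries in $[+,<,P]$ and the other in $[+,<,Q]$. Neither language suffices alone. The proof also characterizes Presburger arithmetic: a relation is definable from $+$ and $<$ if and only if it can be added to each of the two extensions without loss of decidability. From the same construction, every nonzero Turing degree contains the theory of an extension of $[+,<]$, by one nonrecursive unary predicate, in which a single machine infers all recursive functions. We leave open whether a single decidable extension of $[+,<]$ can have this property.

## 1) Introduction

A query inference machine (QIM), introduced by Gasarch and Smith [8], tries to find a program for an unknown recursive function $f$. It asks first-order questions built from numerals, a symbol for $f$, and the extra symbols of a query language $L$, and it receives correct answers. It *infers* $f$ if its guesses converge to a program for $f$. We write $C\in\mathrm{QEX}[L]$ if one QIM using $L$ infers every member of $C$. The classes of all recursive functions and all recursive sets are $REC$ and $RECSET$. A language is *reasonable* if its extra symbols denote recursive relations and functions. It is *decidable* if the first-order theory of $\mathbb N$ with these symbols is decidable.

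The basic question is which languages allow all of $REC$ to be inferred. The language $[+,\times]$ does [8]. Gasarch, Pleszkoch and Solovay [7] proved that $[+,<]$ does not, and observed that no finite team of machines using $[+,<]$ succeeds either. (A team succeeds if each function is inferred by some member. For passive machines the corresponding result is due to Smith [15].) They conjectured that the cause is decidability, suitably understood.

Later results agree with this explanation. Gasarch and Hird [6] showed that adding a predicate for the powers of a fixed number does not make $REC$ inferable. Stephan [17] showed that an oracle together with queries in $[+,<]$ suffices for $REC$ only when the oracle suffices alone. By a theorem of Adleman and Blum [1], such an oracle is high.

We show that, even among extensions of $[+,<]$ by one unary predicate, decidability does not stop a team of two, and an arbitrarily small amount of undecidability can be enough for one machine. To each infinite binary sequence $X$ we attach a set $P_X\subseteq\mathbb N$. Let $\mathbf N_X=(\mathbb N,+,<,P_X)$. We prove the following.

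- (Section 2) The set $P_X$ and the theory of $\mathbf N_X$ both have the Turing degree of $X$. For recursive $X$, the language $[+,<,P_X]$ is therefore reasonable and decidable.
- (Section 3) If a relation $R$ is not definable in Presburger arithmetic, then the theory of $(\mathbf N_X,R)$ computes the halting problem for all $X$ with at most one exception.
- (Section 4) There is one QIM such that each recursive function is inferred by it in $[+,<,P_X]$ for all $X$ with at most one exception. Hence $REC$ is the union of two classes, each inferable in a reasonable decidable extension of $[+,<]$.
- (Section 5) $REC\in\mathrm{QEX}[+,<,P_X]$ if and only if $X$ is nonrecursive. In that case $P_X$ is nonrecursive too, so the language is not reasonable.

Thus the conjecture of [7] holds within our family, with decidability as the exact dividing line, while its analogue for a team using two languages fails. We do not settle the conjecture for an arbitrary single decidable extension of $[+,<]$.

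The closest logical results that we know concern two numeration bases. Villemaire [19], Bès [2], and Hieronymi and Schulz [9] showed that certain decidable extensions of Presburger arithmetic become undecidable when combined. In our theorem the two extensions are never combined, and $R$ is arbitrary. Elgot and Rabin [4] asked whether every decidable structure has a proper decidable expansion, and a preprint of Soprunov [16] asserts this for expansions of $(\mathbb N,<)$. Section 3 shows that for two such structures there need be no relation that serves both.

The learning results use only the definitions and statements of Sections 2 and 3. Those two sections require no knowledge of inductive inference.

## 2) Decidability Results

We first describe the idea. The structure $\mathbf N_X$ contains a sequence $p_n\approx e^{n+d(n)}$, whose *phase* $d(n)$ changes more and more slowly. Some terms of the sequence are *marks*. The structure can read the binary digits of a counter that increases by one at each mark.

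The sequences $X$ take turns at advancing their counters. While a counter waits for its turn, its low digits show an approximation to the halting problem. No formula can detect the phase or tell when the counter is waiting, and this keeps the theory simple. A new sparse set behaves differently. If its elements are rare, they catch all but one of the counters waiting. If they are frequent, they provide a scale against which phases can be measured.

Notation: Let $\phi_i$ be the $i$th partial recursive function, and let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function. Put

$$K_k=\{0\}\cup\{\langle i,x\rangle:\phi_i(x)\text{ halts within }k\text{ steps with output at most }k\},\qquad K=\bigcup_kK_k .$$

The set $K$ has the degree of the halting problem. Let $\mathrm{st}(j)$ be the least $k\ge j$ such that $K_k$ and $K$ agree below $j$.

The function $\mathrm{st}$ *dominates* (eventually exceeds) every recursive function. Indeed, given a nondecreasing recursive $v$, take $\phi_i(x)=v(\langle x,x+1\rangle)+1$. If $x>i$ and $\langle i,x\rangle<j\le\langle i,x+1\rangle$, then $\mathrm{st}(j)\ge\phi_i(x)>v(j)$.

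For $k\ge1$ define an integer $r_k$, and define a 2-adic integer $\kappa$, by

$$r_k=\sum_{j<k,\ j\in K_k}4^j,\qquad \kappa=\sum_{j\in K}4^j .$$

Then $1\le r_k<4^k/3$, and for $k\ge j$,

$$r_k\equiv\kappa\pmod{4^j}\iff k\ge\mathrm{st}(j).\tag{1}$$

Let $\delta(m)$ be the least $j\ge1$ such that $m+j$ is a power of 2. Write $l\sqsubset m$ if $l$ is a power of 2 that occurs in the binary expansion of $m$. The structure $(\mathbb N,<,\sqsubset)$ is a notational variant of the weak monadic second-order structure of $(\mathbb N,<)$. It is decidable, and it defines addition [3].

CONSTRUCTION of $P_X$

Step 1: (Stages and rounds.) We divide a sequence of *rounds* $t=0,1,2,\ldots$ into consecutive *stages* $k=1,2,\ldots$. The stage of round $t$ is $k(t)$.

A *pattern* of stage $k$ is a sequence $w(0),\ldots,w(2k-1)$ of multiples of $2^{-k-1}$ in $[0,1/2)$. A *test* is a pair $(\sigma,w)$, where $\sigma\in\{0,1\}^k$ and $w$ is a pattern. A *batch* is a list containing each test once. Concatenate $2k\cdot k^{2k^2}$ batches to obtain a list $(\sigma_j,w_j)$, $j<J$.

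Put $v_j=2^{k+4+j}$. Stage $k$ consists of the next $v_J+2$ rounds, which we write as $t_k-1,t_k,\ldots,t_k+v_J$. Test $j$ occupies the $8k$ rounds beginning with $t_k+v_j$. Different tests occupy different rounds, and no test occupies the first or last round of the stage.

Step 2: (Counter values.) Put $c_0=0$. If $k=k(t)$, let $c_{t+1}$ be the least $c\ge c_t+4^k$ with $c\equiv r_k\pmod{4^k}$.

Step 3: (Turns.) The *levels* are the integers $n\ge24$. Round $t$ receives an interval $[n_t,n_{t+1})$ of levels, starting with $n_0=24$. This interval consists of $2^{k(t)}+1$ consecutive blocks, each of length

$$\sum_{c_t\le m<c_{t+1}}10^{\delta(m)} .$$

The blocks after the first are assigned in lexicographic order to the strings $\sigma\in\{0,1\}^{k(t)}$. The block assigned to $\sigma$ is the *turn* of $\sigma$.

Nothing so far depends on $X$. Now put $\mu(c_t)=n_t$, let $\mu(c_t+1)$ be the first level of the turn of $X{\restriction}k(t)$ in round $t$, and put

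$$\mu(m+1)=\mu(m)+10^{\delta(m)}\qquad(c_t<m<c_{t+1}-1).$$

Step 4: (Phases.) Suppose test $j$ of stage $k$ has $\sigma_j=X{\restriction}k$, and let $i<2k$. Put $d(n_t)=w_j(i)$ for the four rounds $t$ beginning with $t_k+v_j+4i$. For all rounds not covered by this rule, put $d(n_t)=0$. Extend $d$ linearly over each interval $[n_t,n_{t+1}]$.

Step 5: (The set.) For each level $n$, let $g_n$ be the largest factorial that is at most $n$. Let $p_n$ be the least multiple of $g_n$ that is at least $e^{n+d(n)}$. The number $a_m=p_{\mu(m)}$ is *mark $m$*. Put $B=\{p_n:n\ge24\}$ and

$$P_X=B\ \cup\ \{a_m+1:m\in\mathbb N\}\ \cup\ \{a_l+a_m+2: l<m,\ l\sqsubset m\}.$$

END OF CONSTRUCTION

We say that a number $x\ge e^{24}$ *lies in* the round, turn or stage containing the level $\lfloor\ln x\rfloor$.

LEMMA 1. The set $P_X$ is recursive in $X$, and the following hold.

1) We have $e^n\le p_n<e^{n+1}$ and $2<p_{n+1}/p_n<3$. These ratios converge to $e$ at a recursive rate, and $j$ divides $p_n$ whenever $n\ge j!$.
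2) We have $\mu(m+1)-\mu(m)\ge10^{\delta(m)}$. For each $j$, equality holds for all $m$ with $\delta(m)\le j$, apart from a finite set of $m$ that can be computed from $j$.
3) The marks lying in round $t$ are the $a_m$ with $c_t\le m<c_{t+1}$. All but the first lie in the turn of $X{\restriction}k(t)$. In stage $k$ we have $c_{t_k+v}=c_{t_k}+4^kv$ for $0\le v\le v_J$.
4) The elements of $B$ and the marks that lie in stage $k$ depend only on $X{\restriction}k$.
5) The set $B$, the set of marks, and the relation $\{(a_l,a_m):l\sqsubset m\}$ are definable in $\mathbf N_X$ by formulas that do not depend on $X$.

Proof:

The numbers $e^{n+d(n)}$ are irrational and can be approximated effectively from $X$, so $p_n$ can be computed from $X$. The rounding error is less than $n$. In stage $k$ we have $|d(n+1)-d(n)|\le4^{-k}/60$, since a round has at least $30\cdot4^k$ levels. This proves (1).

The inequality in (2) follows from the length of the blocks. Equality can fail only if $m=0$, or if $m\in\{c_{t+1}-1,c_{t+1}\}$ for some $t$. In the latter case, with $k=k(t)$, we have $m\ge4^k$, and the residue of $m$ modulo $4^k$ is less than $4^k/3$. The next power of 2 is a multiple of $4^k$, so $\delta(m)>\frac23 4^k$. This proves (2). Parts (3) and (4) follow directly from the construction.

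The three pieces of $P_X$ have different residues modulo 4. Since $p_{n+1}>2p_n$, a sum of two distinct marks determines its summands. Finally, $m\sqsubset m$ holds exactly when $m\ne0$ and no $l<m$ satisfies $l\sqsubset m$. This proves (5). $\boxtimes$

By part (5), formulas of $\mathbf N_X$ may use addition and binary digits on the *subscripts* of marks. We do this without further comment.

Definition: For $A\subseteq\mathbb N$, let $A^*=\{a_{2^i}:i\in A\}$.

THEOREM 2. There is a procedure, recursive in $X$, that takes a sentence $q$ in $[+,<,P_X]$ with one set symbol and produces a monadic second-order sentence $q'$ such that, for all $A\subseteq\mathbb N$,

$$(\mathbf N_X,A^*)\models q\iff(\mathbb N,<,A)\models q'.$$

The main point is that addition induces no further structure on $B$. This property of sequences with a transcendental limiting ratio goes back to Semenov [14]. We prove the form that we need.

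Consider a language with $+$, $<$, a unary symbol $B$, and finitely many further relation symbols $\vec Q$. Write $b^+$ for the successor of $b$ in $B$. Let $\Sigma_X$ consist of the following sentences.

1) Presburger arithmetic, and sentences saying that the relations $\vec Q$ hold only of elements of $B$.
2) For each numeral, the correct statement about its membership in $B$.
3) Every $x\ge p_{24}$ satisfies $b\le x<b^+$ for some consecutive elements $b,b^+$ of $B$. Consecutive elements always satisfy $2b<b^+<3b$.
4) For each $j\ge1$ and all rationals $\alpha<e<\beta$: every $b\in B$ above an explicit bound is divisible by $j$ and satisfies $\alpha b<b^+<\beta b$.

Lemma 1 supplies the bounds, so $\Sigma_X$ can be enumerated from $X$. The *core* of a model of $\Sigma_X$ is the structure $(B,<,\vec Q)$.

LEMMA 3. Two models of $\Sigma_X$ with elementarily equivalent cores are elementarily equivalent.

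Proof:

We may assume that both models are $\aleph_1$-saturated. Adjoin negatives, so that they are ordered groups. For $x\ge p_{24}$, let $\lfloor x\rfloor_B$ be the largest element of $B$ that is at most $x$. Call it the floor of $x$.

Call a subgroup $G$ *closed* if it is countable and pure, contains 1 and the floors of its elements, and $B\cap G$ is closed under successor and predecessor in $B$. Consider the isomorphisms $\pi:G\to G'$ of ordered groups, between closed subgroups of the two models, that map $B\cap G$ onto $B\cap G'$ by a partial elementary map of the cores. Such maps preserve floors. The identity on $\mathbb Z$ is one of them. We show that they form a back-and-forth system.

First suppose $b\in B\setminus G$. By saturation we can extend the elementary map of the cores to $b$. It then extends to the whole chain $(b_i)_{i\in\mathbb Z}$ of iterated successors and predecessors of $b$. The $b_i$ are nonstandard, and so are divisible by every positive integer. Let $U$ be their rational span.

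If $u=\sum\alpha_ib_i$ is a nontrivial rational combination, then $u/b$ is infinitely close to $\sum\alpha_ie^i$. This real number is nonzero because $e$ is transcendental. So $|u|$ is within a finite factor of $b$, and the sign of $u$ depends only on the coefficients.

If $0\ne g\in G$, then $|g|$ is not within a finite factor of $b$, since otherwise its floor would belong to the chain. Whether $|g|$ is infinitely larger than $b$ is decided by comparing its floor with $b$. The same statements hold in the other model. Hence $\pi$ extends to an isomorphism of ordered groups on $G\oplus U$.

This group is pure because $U$ is divisible. A positive element $g+u$ is within a finite factor of $|g|$ or of $b$, so its floor, if it has one, belongs to $G$ or to the chain. Thus $G\oplus U$ is closed, and its only new elements of $B$ are the $b_i$. The same holds for its image, so the extension belongs to our system.

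Now let $x$ be arbitrary, and let $G^*$ be the pure closure of $G+\mathbb Zx$. By repeating the first step countably often and taking unions, we may assume that the floors of all elements of $G^*$ belong to $G$. By Presburger's quantifier elimination, $\pi$ is elementary for $+$ and $<$. By saturation it extends to such an elementary map on $G^*$.

If $y\in G^*$ has floor $b$, then $\pi(b)\le\pi(y)<\pi(b)^+$, with equality on the left only if $y=b$. So neither side has acquired an element of $B$, and both groups are closed. The other direction is symmetric. $\boxtimes$

Proof of Theorem 2:

Let $\vec Q$ consist of the set of marks, the relation $\sqsubset$ on marks, and $A^*$. The set $P_X$ is definable from $+$, $B$ and $\vec Q$. By Lemma 3 and compactness, $q$ is equivalent under $\Sigma_X$ to a sentence $q_1$ about the core. We find $q_1$ by searching for a proof.

Let $\rho$ be the quantifier rank of $q_1$. In the core, shorten every run of more than $2^\rho$ consecutive unmarked elements to length $2^\rho$. This does not change the truth value of $q_1$: in the Ehrenfeucht–Fraïssé game, copy the moves on marks, and play the usual strategy for finite linear orders inside each run.

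By Lemma 1(2), the shortened run after mark $m$ has length $\min(10^{\delta(m)}-1,2^\rho)$, apart from finitely many exceptions that can be computed from $X$. This length is definable in $(\mathbb N,<,\sqsubset)$. We can therefore write down an interpretation of the shortened core in $(\mathbb N,<,\sqsubset,\{2^i:i\in A\})$ that does not depend on $A$. Reading numbers as finite sets of binary positions turns $q_1$ into the required $q'$. $\boxtimes$

COROLLARY 4. $\mathrm{Th}(\mathbf N_X)\equiv_TP_X\equiv_TX$.

Proof:

Theorem 2 with $A=\emptyset$, together with Büchi's decision procedure, gives $\mathrm{Th}(\mathbf N_X)\le_TX$. Clearly $P_X\le_T\mathrm{Th}(\mathbf N_X)$. Finally, the turn in which mark $c_t+1$ lies identifies $X{\restriction}k(t)$, so $X\le_TP_X$. $\boxtimes$

## 3) Undecidability Results

Throughout this section $R$ is a relation on $\mathbb N$, of any arity, that is not definable in $(\mathbb N,+,<)$. It need not be recursive. The halting problem can appear in $(\mathbf N_X,R)$ in two ways.

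Definition: A formula $\chi(x,y,\vec z)$ *codes partitions* in an expansion of $(\mathbb N,<)$ if the following holds. For every $N$ and every equivalence relation $\sim$ on $\{1,\ldots,N\}$, there are parameters $\vec z$ and numbers $x_1<\cdots<x_N$ such that $\chi(\cdot,\cdot,\vec z)$ defines $\{(x_i,x_j):i\sim j\}$. A structure codes partitions if some formula does so in it.

Obtaining undecidability from one formula that produces all finite configurations is the method of [9], developed further in [11].

Definition: For $x\ge a_0$, let $\lambda(x)$ be the largest $m$ with $a_m\le x$. This is the value of the counter at $x$. Let $S\subseteq\mathbb N$. An element $s\in S$ is *$\ell$-far* if it has a predecessor $s^-\ge a_0$ in $S$ and $\lambda(s)-\lambda(s^-)\ge\ell$.

Let $\tau_S(j)$ be the least $\ell$ with the following property: every residue modulo $4^j$ that $\lambda$ takes on an $\ell$-far element is also taken on an $\ell'$-far element, for every $\ell'$.

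The number $\tau_S(j)$ exists for every $S$, since there are only finitely many residues. If $S$ is definable, then for given $j$ and $\ell$ the property above is expressed by a sentence. Hence $\tau_S$ can be computed from the theory, uniformly in a definition of $S$ and independently of $X$.

THEOREM 5. For all $X$, with at most one exception, one of the following holds.

(a) $(\mathbf N_X,R)$ codes partitions.

(b) There are a set $S$ definable in $(\mathbb N,+,<,R)$ and a nondecreasing function $G\le_TR$ such that $\mathrm{st}(j)\le G(\tau_S(j)+j)$ for almost all $j$.

If there is an exceptional $X$, then $X\le_TR$.

The proof starts from a theorem of Michaux and Villemaire [12]; see also Milchior [13]. A *gap* of a set is an interval $[s,s']$ between consecutive elements. Its length is $s'-s$.

Proposition 6. Some infinite subset of $\mathbb N$ with gaps of unbounded length is definable in $(\mathbb N,+,<,R)$.

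Call a relation or function *available* if it is definable in $(\mathbb N,+,<,R)$ and is also recursive in $R$.

LEMMA 7. There is an infinite available set whose gap lengths tend to infinity.

Proof:

It is enough to find one with unbounded gaps, since we can then take the right endpoints of the gaps that are longer than all earlier gaps. Suppose instead that every infinite available set has bounded gaps. We show that the available relations are closed under existential quantification. Every definable relation is then available, which contradicts Proposition 6.

Let $\psi(\vec x,y)$ be available. Let $m(y)$ be the least value of $\max\vec x$ among the tuples with $\max\vec x\le y$ for which $y$ is the least witness. Put $m(y)=y$ if there is no such tuple. Then $m$ is available. Also $m(y)\to\infty$, since each tuple has at most one least witness. Hence

$$u(n)=\max_{n'\le n}\ \min_{n'\le y\le2n'}m(y)$$

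is available, nondecreasing and unbounded. The set of places where $u$ increases has bounded gaps. So there is a rational $\varepsilon\in(0,1)$ such that $u(n)\ge\varepsilon n$ for almost all $n$.

If the available set $\{y:m(y)<\varepsilon y/4\}$ were infinite, it would meet almost every interval $[n',2n']$. We would then have $u(n)\le\varepsilon n/2$ for almost all $n$. So this set is bounded, say by $y_0$. It follows that the least witness for $\vec x$, when there is one, is at most $y_0+(4/\varepsilon)\max\vec x$. Thus $\exists y\,\psi$ is recursive in $R$. $\boxtimes$

Call an infinite set of positive integers *lacunary* if the ratios of its consecutive elements are at least $1+\eta$ for some $\eta>0$. We distinguish three cases:

1) No available set is lacunary.
2) Some available lacunary set meets almost every round.
3) Some infinite available set misses infinitely many rounds.

In the first case we use gaps at several scales to read digits from a number. The nested interval argument is in the spirit of [10].

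LEMMA 8. If no available set is lacunary, then $(\mathbf N_X,R)$ codes partitions for every $X$.

Proof:

In every infinite available set the ratios of consecutive elements tend to 1. Otherwise, for some rational $\eta>0$, the right endpoints of the gaps of ratio at least $1+\eta$ would form an available lacunary set. Let $S$ be given by Lemma 7.

*Claim:* For each integer $q\ge7$ and all sufficiently large $Z$, there is an integer $x$ such that every real subinterval of $[x,x+Z]$ of length $6Z/q$ contains a gap of $S$ of length greater than $2Z/q^2$.

To prove this, consider intervals $[a,b]$ with $a<b$ in $S$. Call such an interval *even* if each gap in it has length at most $(b-a)/q$. Call it *minimal* if it is even and has no even proper subinterval. Since the ratios in $S$ tend to 1, there are even intervals arbitrarily far to the right, and hence minimal ones. Their lengths tend to infinity because the gap lengths do.

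List the minimal intervals in order of their right endpoints, and let $E$ be the set of lengths that exceed all earlier lengths. The set $E$ is infinite and definable. It is enumerated in increasing order recursively in $R$, so it is available. Therefore $E$ meets $[Z,2Z]$ for all large $Z$.

Take a minimal $[a,b]$ with length in $[Z,2Z]$, and let $I\subseteq[a,a+Z]$ have length $6Z/q$. The first and last elements of $S\cap I$ are within $2Z/q$ of the respective ends of $I$. They span a proper subinterval of $[a,b]$ of length at least $2Z/q$. This subinterval is not even, so it contains a gap longer than $2Z/q^2$. This proves the claim, with $x=a$.

Fix $N$. For a large power of 2, say $T$, put $z_j=a_{T-j}$ for $0\le j\le N$. By Lemma 1(1) and (2), as $T\to\infty$,

$$z_0/z_j\to e^{D_j},\qquad\text{where }D_0=0\text{ and }D_j=10+10^2+\cdots+10^j .$$

Note that $D_{j+1}\ge2D_j+10$. Put $q_j=\lceil7e^{D_j}\rceil\le8e^{D_j}$. For large $T$ and all $j<N$ we then have

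$$6z_0/q_j\le z_j-1\qquad\text{and}\qquad z_0/q_j^2\ge z_{j+1}.$$

By the claim we can fix $T$ so large that, for each $j<N$, there is a least $x_j$ with the following property:

> every run of $z_j$ consecutive integers in $[x_j,x_j+z_0)$ contains a gap of $S$ of length at least $2z_{j+1}$.

Say that *digit $j$ of $y$ is 1* if $S$ meets $(x_j+y-z_{j+1},\,x_j+y]$, and that it is 0 otherwise.

We can prescribe all $N$ digits. Start with $I_0=[0,z_0)$. Suppose $I_j\subseteq I_0$ is a run of $z_j$ integers. Then $x_j+I_j$ contains a gap $[s,s']$ of length at least $2z_{j+1}$. Choose $I_{j+1}\subseteq I_j$ so that $x_j+I_{j+1}$ is either $[s,s+z_{j+1})$ or $[s+z_{j+1},s+2z_{j+1})$. Digit $j$ is 1 throughout $I_{j+1}$ for the first choice, and 0 for the second. Any $y\in I_N$ has the prescribed digits.

The numbers $z_j$ and $x_j$ are uniformly definable from $a_T$ and $a_j$. So one formula, with parameters $a_T$, $a_N$ and $y$, defines the set of marks $a_j$ with $j<N$ for which digit $j$ of $y$ is 1. Every finite set of marks has this form.

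Given an equivalence relation $\sim$, use this formula to define the set of marks with subscripts in $C=\{2^i+2^j:i\sim j\}$. Let $\chi$ hold of $a_l$ and $a_{l'}$ when $l$ and $l'$ are powers of 2 and $l+l'\in C$. This formula codes partitions. $\boxtimes$

In the second case we use the tests. A set may follow the changing phase of one sequence, but it cannot follow two.

LEMMA 9. Suppose that an available lacunary set $S$ meets almost every round. Then $(\mathbf N_X,R)$ codes partitions for all $X$ with at most one exception, and an exceptional $X$ is recursive in $R$.

Proof:

Let the ratios in $S$ be at least $1+\eta$. Choose a negative power of 2, say $\theta\le1/8$, such that $e^{4\theta}<1+\eta$. Put $H=5/\theta$. For $s\ge p_{24}$, let $p_n$ be the largest element of $B$ that is at most $s$, and define

$$\beta_X(s)=\lfloor Hs/p_n\rfloor .$$

This is an integer in $[H,3H)$. For all large $s$, independently of $X$,

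$$0\le\ln s-n-d(n)-\ln(\beta_X(s)/H)<2/H.\tag{2}$$

The *symbol* of mark $m$ is the pair $(\beta_X(s),\beta_X(s'))$, where $s<s'$ are the first two elements of $S$ that are at least $a_m$. There are at most $4H^2$ symbols. The symbol of a mark is definable in $(\mathbf N_X,R)$.

Let $k$ be large. The *report* of $X$ on test $j$ of stage $k$ is the sequence of symbols of the marks $c_t$, for $t=t_k+v_j+4i$ and $i<2k$. For such a $t$, rounds $t+1$ and $t+2$ both meet $S$. So the two elements used in the symbol lie in rounds $t$ through $t+2$, where the phase is constant. By Lemma 1(4) the report depends only on $X{\restriction}k$. We may therefore speak of the report of a string of length $k$. Reports can be computed from $S$.

Take sequences $X$ and $Y$ with distinct prefixes $\sigma$ and $\sigma'$ of length $k$. Consider a test $(\sigma,w)$ in which $w$ has all its values in $\{0,\theta,2\theta,3\theta\}$. In the three rounds belonging to position $i$, the phase of $X$ is $w(i)$ and the phase of $Y$ is 0.

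Mark $c_t$ of $X$ is at least mark $c_t$ of $Y$, and is less than $1+\eta$ times it. So the first element $s$ used by $X$ is one of the two elements used by $Y$. Applying (2) to both sequences, we find that $w(i)$ is within $2/H<\theta/2$ of $\ln(\beta_Y(s)/\beta_X(s))$, modulo 1. Hence the two symbols together leave at most two possibilities for $w(i)$.

A batch contains $4^{2k}$ tests of this kind, and a pair of reports is consistent with at most $2^{2k}$ of them. So at least $2^{2k}$ different pairs of reports occur. In each batch, then, one of $\sigma$ and $\sigma'$ makes at least $2^k\ge k$ different reports.

Call a string of length $k$ *busy* if there are $k$ different reports and $k$ different batches such that the string makes each of these reports in each of these batches. For $k\ge4H^2$ there are at most $k^{2k}$ possible reports, and so at most $k^{2k^2}$ sets of $k$ reports. There are $2k\cdot k^{2k^2}$ batches. By the pigeonhole principle, one of $\sigma$ and $\sigma'$ is busy.

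Thus, for all large $k$, at most one string of length $k$ is not busy. It follows that at most one $X$ has only finitely many busy prefixes. Such an $X$ can be computed from $S$, by finding the string that is not busy at each large stage.

Finally, suppose that $X$ has infinitely many busy prefixes. Given $\sim$ on $\{1,\ldots,N\}$, take $k\ge N$ with $X{\restriction}k$ busy. From $N$ different batches choose tests $j_1<\cdots<j_N$ such that the reports on $j_i$ and $j_{i'}$ agree exactly when $i\sim i'$. Put $l_i=4^kv_{j_i}$. These are distinct powers of 2. By Lemma 1(3), the report on $j_i$ consists of the symbols of the marks

$$c_{t_k}+l_i+y,\qquad\text{for }y\text{ a multiple of }4^{k+1}\text{ with }y<2k\cdot4^{k+1}.$$

Use as parameters the marks with subscripts $c_{t_k}$, $\sum_il_i$, $4^{k+1}$ and $2k\cdot4^{k+1}$. Let $\chi$ hold of $a_l$ and $a_{l'}$ when $l,l'\sqsubset\sum_il_i$ and the symbols of marks $c_{t_k}+l+y$ and $c_{t_k}+l'+y$ agree for all such $y$. Divisibility by a power of 2 is expressible with $\sqsubset$, so $\chi$ is a single formula independent of $k$. It codes partitions. $\boxtimes$

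In the third case we use the turns.

LEMMA 10. Suppose that an infinite available set $S$ misses infinitely many rounds. Then the conclusion of Theorem 5 holds.

Proof:

Let $s_0<s_1<\cdots$ be the elements of $S$ that are separated from their predecessors by an entire round. This sequence is recursive in $R$. The separating rounds are distinct. So for $i\ge1$ the element $s_i$ lies in a round later than round $i$, and it is $4^{k(i)}$-far for every $X$.

Say that $X$ *waits* at $s_i$ if $s_i$ does not lie in the turn of a prefix of $X$. If $X$ waits at $s_i$ and $s_i$ lies in round $t$, then Lemma 1(3) gives

$$\lambda(s_i)\in\{c_t-1,\ c_t,\ c_{t+1}-1\}.\tag{3}$$

Let $\sigma_i$ be the string in whose turn $s_i$ lies. If $s_i$ lies in the first block of a round of stage $k$, put $\sigma_i=0^k$. The lengths of the $\sigma_i$ are nondecreasing and tend to infinity, and $X$ waits at $s_i$ whenever $\sigma_i$ is not a prefix of $X$.

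Suppose $\sigma_i$ is a prefix of $\sigma_{i+1}$ for almost all $i$. Then these strings converge to a sequence $X_0\le_TR$, and every $X\ne X_0$ waits at almost every $s_i$. We set $X_0$ aside as the possible exception. Otherwise, $\sigma_i$ and $\sigma_{i+1}$ are incompatible for infinitely many $i$, and for each such $i$ every $X$ waits at $s_i$ or at $s_{i+1}$.

Fix an $X$ that has not been set aside. In either case there is a nondecreasing $g\le_TR$ such that, for every $i$, the sequence $X$ waits at some $s_{i'}$ with $i\le i'\le g(i)$.

Let $\Lambda$ be the set of 2-adic integers $\alpha$ such that, for all $j$ and $\ell$, some $\ell$-far $s\in S$ has $\lambda(s)\equiv\alpha\pmod{4^j}$. By compactness of the 2-adic integers,

$$\text{if }s\text{ is }\tau_S(j)\text{-far, then }\lambda(s)\text{ is congruent modulo }4^j\text{ to an element of }\Lambda.\tag{4}$$

Case 1: $\Lambda$ is infinite. We prove (a). Given $\sim$ on $\{1,\ldots,N\}$, choose $\alpha_1,\ldots,\alpha_N\in\Lambda$ and $j$ such that $\alpha_i\equiv\alpha_{i'}\pmod{4^j}$ exactly when $i\sim i'$.

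Put $l_1=1$. Given a power of 2, $l_i$, choose an $l_i$-far element $u_i\in S$ with $\lambda(u_i)\equiv\alpha_i\pmod{4^j}$. Let $y_i$ be the largest multiple of $l_i$ that is at most $\lambda(u_i)$. Let $l_{i+1}$ be a power of 2 greater than both $l_i$ and $y_i$.

We have $\lambda(u_i^-)<y_i\le\lambda(u_i)$. So $u_i$ is the first element of $S$ that is at least $a_{y_i}$. The powers of 2 occurring in $y_i$ lie in $[l_i,l_{i+1})$. Hence $a_{y_i}$, and with it $u_i$, is uniformly definable from $a_{l_i}$ and the two marks with subscripts $\sum_{i\le N}l_i$ and $\sum_{i\le N}y_i$.

With $a_{4^j}$ as a third parameter, let $\chi$ hold of $a_{l_i}$ and $a_{l_{i'}}$ when $\lambda(u_i)\equiv\lambda(u_{i'})\pmod{4^j}$. This formula codes partitions.

Case 2: $\Lambda$ is finite. We prove (b). Put $\Lambda'=\Lambda\cup(\Lambda+1)$. Choose $j_0$ such that no element of $\Lambda'\setminus\{\kappa\}$ is congruent to $\kappa$ modulo $4^{j_0}$. Given $n$, take the least $i\ge1$ with $k(i)\ge\max(n,\mathrm{st}(j_0))$, and let $G(n)$ be the stage in which $s_{g(i)}$ lies. The function $G$ is nondecreasing and recursive in $R$.

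Let $j\ge j_0$, put $n=\tau_S(j)+j$, and take $i$ as above. The sequence $X$ waits at some $s_{i'}$ with $i\le i'\le g(i)$, and this element is $\tau_S(j)$-far. By (3) and Step 2 of the construction, one of $\lambda(s_{i'})$ and $\lambda(s_{i'})+1$ is congruent to $r_k$ modulo $4^k$, for some $k$ with $k(i)\le k\le G(n)$.

Since $k\ge j$, statement (4) gives an $\alpha\in\Lambda'$ with $r_k\equiv\alpha\pmod{4^j}$. Since $k\ge\mathrm{st}(j_0)$, statement (1) gives $r_k\equiv\kappa\pmod{4^{j_0}}$. Therefore $\alpha=\kappa$. A second use of (1) yields $\mathrm{st}(j)\le k\le G(n)$. $\boxtimes$

Lemmas 8, 9 and 10 cover all possibilities, so Theorem 5 is proved. $\boxtimes$

We next extract the halting problem from alternative (a). A learner will not know which formula codes partitions, so it matters that a wrong formula can err in only one direction.

LEMMA 11. From a formula $\chi(x,y,\vec z)$ and a number $i$ one can compute a sentence $\gamma_{\chi,i}$ with the following properties in every expansion of $(\mathbb N,<)$. If $\gamma_{\chi,i}$ is true, then $i\in K$. If $\chi$ codes partitions, the converse also holds.

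Proof:

By Trakhtenbrot's theorem [18], we can compute a sentence $\gamma_i$ about directed graphs that has a finite model if and only if $i\in K$.

An equivalence relation on a finite ordered set determines a directed graph. The vertices are the classes with at least two elements. There is an edge from $C$ to $C'$ if some element of $C$ is immediately followed by an element of $C'$. Every finite directed graph arises in this way. To see this, form a word by listing each vertex twice and each edge as a pair of adjacent letters, with a new letter between any two items. Two positions are equivalent if they carry the same letter.

Let $\gamma_{\chi,i}$ say that, for some $\vec z$, the formula $\chi$ defines an equivalence relation on a bounded set whose graph is a nonempty model of $\gamma_i$. $\boxtimes$

THEOREM 12. If $R$ is not definable in $(\mathbb N,+,<)$, then $K\le_T\mathrm{Th}(\mathbf N_X,R)$ for all $X$ with at most one exception. An exceptional $X$ is recursive in $R$.

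Proof:

Apply Theorem 5. In case (a), use Lemma 11. In case (b), the theory computes $\tau_S$ and $R$, and hence an upper bound for $\mathrm{st}$. $\boxtimes$

COROLLARY 13. Let $X$ and $Y$ be distinct recursive sequences. A relation $R$ on $\mathbb N$ is definable in Presburger arithmetic if and only if both $(\mathbf N_X,R)$ and $(\mathbf N_Y,R)$ have decidable theories.

## 4) REC $\in$ a Team of Two

THEOREM 14. There is a QIM $M$, making queries with $+$, $<$ and one unary predicate symbol, with the following property. For each recursive function $f$ there is at most one $X$ such that $M$ fails to infer $f$ when the predicate is interpreted as $P_X$. If there is such an $X$, it is recursive.

Proof:

The machine uses its queries to compute a rapidly growing function, which then serves as a time bound. This use of a dominating function is standard; see [1].

Fix effective lists of all formulas $\chi(x,y,\vec z)$ and all formulas $\psi(x)$ of the query language. These formulas may mention the unknown function. Fix also a recursive function $h_0$ that dominates every primitive recursive function. Let $h(n)$ be the largest of the following numbers.

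1) The numbers $n$ and $h_0(n)$.
2) For each of the first $n$ formulas $\chi$ and each $i<n$ such that $\gamma_{\chi,i}$ is true, the least $k$ with $i\in K_k$.
3) For each of the first $n$ formulas $\psi$, the number $\tau_S(n)+n$, where $S$ is the set defined by $\psi$.

The searches in (2) terminate by Lemma 11. Those in (3) terminate because $\tau_S$ is always total. So $M$ can compute $h(n)$ from finitely many queries, whatever $f$ and $X$ may be. It can also find each value $f(x)$ by queries.

At step $n$, the machine finds the least pair $\langle i,c\rangle$ such that, for all $x\le n$, the computation $\phi_i(x)$ halts within $h(x)+c$ steps with output $f(x)$. Such a pair exists. The machine guesses $i$.

A pair that has been rejected is never chosen again. Hence the guesses converge to a program for $f$, provided that some pair is never rejected. For this it is enough that $h$ dominate the running time of some program for $f$.

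If the graph of $f$ is definable in Presburger arithmetic, then $f$ is primitive recursive, and clause (1) suffices.

Otherwise, apply Theorem 5 with $R$ the graph of $f$. There is at most one exceptional $X$, and it is recursive. For every other $X$ we show that $h$ dominates all recursive functions.

In case (a), Lemma 11 and clauses (1) and (2) give $h(n)\ge\mathrm{st}(n)$ for almost all $n$. In case (b), the function $G$ is recursive, and clause (3) gives $\mathrm{st}(n)\le G(h(n))$ for almost all $n$. If $h(n)\le v(n)$ held infinitely often for a recursive $v$, then $\mathrm{st}$ would fail to dominate the recursive function $G\circ v$. $\boxtimes$

COROLLARY 15. There are recursive sets $P$ and $Q$ such that $[+,<,P]$ and $[+,<,Q]$ are decidable and

$$REC=C_1\cup C_2,\qquad C_1\in\mathrm{QEX}[+,<,P],\qquad C_2\in\mathrm{QEX}[+,<,Q].$$

Proof:

Take $P=P_X$ and $Q=P_Y$ for any two distinct recursive sequences $X$ and $Y$. Use Corollary 4 and Theorem 14. $\boxtimes$

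Note: With $n$ distinct recursive sequences we obtain $n$ reasonable decidable languages, and every recursive function is inferred in at least $n-1$ of them. A learner that picks one of these languages uniformly at random therefore succeeds on every recursive function with probability at least $1-1/n$.

## 5) REC $\in$ QEX$[+,<,P_X]$ iff $X$ is Nonrecursive

The exception in Theorem 14 cannot be removed. Every recursive $X$ is exceptional for some function.

THEOREM 16. If $X$ is nonrecursive, then $REC\in\mathrm{QEX}[+,<,P_X]$. If $X$ is recursive, then $RECSET\notin\mathrm{QEX}[+,<,P_X]$.

Proof:

The first statement follows from Theorem 14.

For the second we use the following theorem, proved with $\omega$-automata ([8]; see [6]): no QIM infers all recursive sets by asking monadic second-order queries over $\mathbb N$ with successor and order.

Suppose that $X$ is recursive and that $M'$ infers all recursive sets in $[+,<,P_X]$. Given an unknown recursive set $A$, simulate $M'$ on the recursive set $A^*$. By Theorem 2, each query about $A^*$ can be effectively replaced by a monadic second-order query about $A$. Since $i\in A$ exactly when $a_{2^i}\in A^*$, a fixed recursive map converts programs for $A^*$ into programs for $A$. The converted guesses converge to a program for $A$, which contradicts the theorem just quoted. $\boxtimes$

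COROLLARY 17. Every nonzero Turing degree contains a set $P$ such that $\mathrm{Th}(\mathbb N,+,<,P)$ has that same degree and $REC\in\mathrm{QEX}[+,<,P]$.

Note: If the degree is not high, then an oracle for the entire theory of $(\mathbb N,+,<,P)$, together with queries in $[+,<]$, does not suffice to infer $REC$ [1, 17]. Some nonzero degrees add nothing at all to passive inference when used as oracles [5]. The learning power in Corollary 17 comes from allowing $P$ and the unknown function to occur in the same query.

## 6) Open questions

Is there a single decidable extension $L$ of $[+,<]$ with $REC\in\mathrm{QEX}[L]$? Our two languages cannot simply be merged, since Theorem 12 shows that $[+,<,P_X,P_Y]$ is undecidable for distinct recursive $X$ and $Y$. On the other hand, Corollary 15 shows that a negative answer needs an argument that cannot be carried out for two languages at once.

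The predicates in Corollary 17 are nonrecursive. Is there a reasonable extension $L$ of $[+,<]$ whose theory is not high, and for which $REC\in\mathrm{QEX}[L]$?

The machine of Theorem 14 asks queries of unbounded quantifier complexity. How few alternations of quantifiers suffice in Corollary 15?
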